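# Unbiased and efficient uplift regression with as many predictors as cases

Claude

*Autonomous unpublished manuscript*

**Abstract** Rudaś and Jaroszewicz (2018) proposed a corrected uplift regression estimator and stated that it is unbiased and, for a fixed number $p$ of predictors, asymptotically as accurate as two separate regressions. We show that it has a relative bias of about $p/n$, where $n$ is the sample size. We then construct an estimator which has both stated properties and remains efficient over the whole range $1\le p\le n$. It is exactly unbiased for every full-rank design and all error distributions. Under moment and leverage bounds its covariance, averaged over orientations of the coefficients, asymptotically attains a lower bound which we prove for all unbiased estimators under normal errors. When $p$ is proportional to $n$, the design may be any full-rank matrix. For normal predictors we compute the optimal risk explicitly. It stays finite even where separate regressions cannot be fitted.

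**Keywords** Uplift modeling · Linear regression · Unbiased estimation · Efficiency bound

## 1 Introduction

A randomized campaign or trial may record hundreds of features for only a few hundred people. An uplift model uses these features to predict how much the action changes each person's outcome. Variance is an obvious concern with such data, but bias matters too. A model that systematically understates effects distorts their comparison with costs, and averaging over repeated trials does not remove the distortion.

In the linear setting the uplift at a feature row $x$ is $x\beta^U$, where $\beta^U=\beta^T-\beta^C$ is the difference between the treatment and control coefficients. Rudaś and Jaroszewicz (2018), henceforth RJ, studied three estimators. The *double model* $\hat\beta^U_d$ subtracts two least squares fits and needs $p$ cases in each group. *Uplift regression* $\hat\beta^U_z$ fits one model to a transformed response. It needs only $p$ cases in total, but its variance grows with the baseline response. The *corrected* estimator $\hat\beta^U_c$ subtracts a fitted baseline before the transformation.

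The main result of RJ, their Theorem 4, states that $\hat\beta^U_c$ is unbiased and that, for fixed $p$,

$$\sqrt n(\hat\beta^U_c-\beta^U)\xrightarrow{d}\mathcal N(0,v_0\Sigma^{-1}),\qquad v_0=\frac{(\sigma^T)^2}{q^T}+\frac{(\sigma^C)^2}{q^C}.\tag{1}$$

Here $q^T,q^C$ are the group proportions, $(\sigma^T)^2,(\sigma^C)^2$ the error variances, and $\Sigma$ the covariance of the predictors. This limit does not describe samples of size comparable to $p$, which are the ones the correction was meant for.

We make three contributions. Theorem 1 shows that the unbiasedness claim is false. Theorem 2 gives a finite-sample lower bound for all unbiased estimators, linear or not, under any design. Our main result, Theorem 3, gives an estimator that is exactly unbiased, has the limit (1), and asymptotically attains the bound for all $p\le n$ without knowing any parameter. Section 4 evaluates the gain for normal predictors.

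### 1.1 Literature overview

Later work on linear uplift regression trades bias for variance through shrinkage and regularization (Rudaś and Jaroszewicz 2019, 2023). Baseline corrections also underlie the methods of Tian et al. (2014), Nie and Wager (2021) and Kennedy (2023). Their efficiency arguments require consistent estimation of the baseline, which is unavailable for dense coefficients when $p$ is proportional to $n$. Gao and Wang (2020) treat the difference of two regression vectors in that regime, but their problem is testing.

For the scalar average effect, exactly unbiased adjustments are due to Aronow and Middleton (2013), Wu and Gagnon-Bartsch (2018) and Chang et al. (2021). Lu et al. (2023) study debiased adjustment with many covariates. Shaffer (1991) showed that the Gauss–Markov theorem can fail when unbiasedness is averaged over the regressors. Spiess (2017) improved on least squares without bias by shrinking nuisance coefficients in a normal model. Minimizing an average risk subject to unbiasedness goes back at least to Godambe and Joshi (1965); see Spiess (2018) for experiments.

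The closest precedent for our oracle estimator is the de-correlated linear estimator of Ma and Ping (2017), a ridge estimator rescaled by a scalar for rotationally invariant designs. Yuval and Rosset (2023) study related mixtures of sample and population Gram matrices, with estimated tuning and proportional asymptotics. From Dicker (2014, 2016) we borrow the ideas of estimating signal and noise by moments and of comparing spherical with normal priors.

To our knowledge, two things are new here. One is the sharp bound over nonlinear unbiased estimators for arbitrary designs. The other is its attainment by a data-tuned estimator that stays exactly unbiased.

### 1.2 Notation and assumptions

We use the model of RJ. The matrix $X\in\mathbb R^{n\times p}$ has rows $x_i$, case $i$ belongs to group $g_i\in\{T,C\}$, and

$$y_i=x_i\beta^{g_i}+\varepsilon_i .$$

Given $X$ and $g$, the errors are independent with mean zero. Their distribution depends only on the group $a\in\{T,C\}$ and has variance $(\sigma^a)^2\in(0,\infty)$. Group $a$ has $n^a=q^an$ cases, and $q=\min(q^T,q^C)>0$. We assume that $X$ has rank $p$, with no rank condition within the groups.

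A prime denotes transposition and $^+$ the pseudoinverse. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\succeq$ is the positive semidefinite order. Put

$$S=X'X,\qquad Z=XS^{-1/2},\qquad H=ZZ'=(h_{ij}),\qquad \theta^a=S^{1/2}\beta^a .$$

Stack $\theta^T,\theta^C$ into $\theta\in\mathbb R^{2p}$, and let $W$ be the diagonal matrix of treatment indicators. With $\Phi=[WZ,\,(I-W)Z]$, $B=Z'WZ$ and $N=[I,\,-I]$, we have

$$y=\Phi\theta+\varepsilon,\qquad \Phi'\Phi=\operatorname{diag}(B,I-B)\preceq I,\qquad S^{1/2}\beta^U=N\theta .$$

#### 1.2.1 Randomization

Randomization is complete: the treatment group is a uniformly random subset of size $n^T$. Unless the predictors are declared random, we condition on $X$ and average over the assignment, the errors and any auxiliary randomization. An estimator $\delta$ is *unbiased* if $\mathrm E(\delta\mid X)=\beta^U$ for all $\beta^T,\beta^C$. Uplift regression has this property, and so does the double model when it is defined.

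## 2 Theoretical analysis of unbiased uplift estimators

### 2.1 The bias of the corrected estimator

For equal groups, RJ's definition reads $\hat\beta^U_c=2S^{-1}X'\Xi(I-H)y$, where $\Xi=2W-I$. Let $\Delta=Z'\Xi Z$, and let $z_i$ be the rows of $Z$.

**Theorem 1** *Let $q^T=q^C=\frac12$.*

1. *For every $X$,*
$$\mathrm E\,S^{1/2}\hat\beta^U_c=(I-\mathrm E\Delta^2)S^{1/2}\beta^U,\qquad \mathrm E\Delta^2=\frac{n\sum_ih_{ii}z_i'z_i-I}{n-1},$$
*and $\operatorname{Tr}\mathrm E\Delta^2\ge p(p-1)/(n-1)$.*
2. *If the rows are independent $\mathcal N(0,\Sigma)$ and $n\ge p+2$, then, averaging also over $X$,*
$$\mathrm E\hat\beta^U_c=\Big(1-\frac{n(p+1)-2}{(n-1)(n+2)}\Big)\beta^U .$$

All proofs are in the Appendix. For $p=100$ and $n=400$, a quarter of the effect is lost. RJ's proof of unbiasedness moves the Gram matrix of the treatment group outside an expectation conditional on $X$, although this matrix also depends on $g$. The slip does not affect their argument for (1).

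### 2.2 The efficiency bound

Comparing unbiased estimators at a single parameter value rewards guessing. One can subtract guessed mean responses, apply uplift regression and add back the guessed uplift. The result is unbiased and has covariance $v_0S^{-1}$ if the guess is right. We therefore fix the lengths of the coefficient vectors and the angle between them, and average over their orientation.

**Definition 1** Let $\Pi_0$ be the $2\times2$ matrix with entries $(\theta^a)'\theta^b/p$. Replace $(\theta^T,\theta^C)$ by $(O\theta^T,O\theta^C)$, where $O$ is a uniformly random orthogonal matrix. The *averaged covariance* of an unbiased estimator $\delta$ is

$$\mathcal C(\delta)=\mathrm E\,(S^{1/2}\delta-N\theta)(S^{1/2}\delta-N\theta)'.$$

Its trace is the expected total squared error of the uplift predictions for the $n$ cases. A lower bound on this trace also bounds the risk at the worst orientation.

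For $\lambda=(\Pi,s^T,s^C)$ with $\Pi\succeq0$ and $s^a>0$, put $\Gamma=\Pi\otimes I_p$, $D=\operatorname{diag}(s^{g_i})$ and

$$K=\Phi\Gamma\Phi'+D,\qquad M=\Phi'K^{-1},\qquad A=M\Phi.\tag{2}$$

The entries $K_{ij}=\Pi_{g_ig_j}h_{ij}+s^{g_i}1_{i=j}$ are linear in $\lambda$. At the true value $\lambda_0=(\Pi_0,(\sigma^T)^2,(\sigma^C)^2)$, the averaging in Definition 1 gives $\mathrm E\theta\theta'=\Gamma$ and $\mathrm E(yy'\mid g)=K$.

**Definition 2** Take $\lambda=\lambda_0$ and let $\bar A=\mathrm E_gA$. The *oracle estimator* and the *efficiency bound* are

$$\hat\beta^U_o=S^{-1/2}N\bar A^{-1}My,\qquad \mathcal V=N(\bar A^{-1}-\Gamma)N'.$$

Write $\tau=\|\Pi_0\|$, and let $s_-\le s_+$ be the two error variances. Since $K\preceq(\tau+s_+)I$ and $\mathrm E\Phi'\Phi\succeq qI$,

$$\bar A\succeq\frac q{\tau+s_+}I.\tag{3}$$

The oracle thus exists even if neither group identifies its own coefficients.

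**Theorem 2** *For every $X$ of rank $p$:*

1. *The oracle is unbiased and $\mathcal C(\hat\beta^U_o)=\mathcal V\succeq v_0I$. Every unbiased estimator linear in $y$ has $\mathcal C(\delta)\succeq\mathcal V$.*
2. *Under normal errors, every unbiased $\delta$ with finite $\mathcal C(\delta)$ satisfies $\mathcal C(\delta)\succeq v_0I$. If $p\ge2$, it also satisfies $\mathcal C(\delta)\succeq\mathcal V-\mathcal E$, where $\mathcal E\succeq0$ does not depend on $\delta$ and*
$$\operatorname{Tr}\mathcal E\le\frac{24\,\tau(\tau+s_+)^3}{q^2s_-^3}.$$

The bound on $\operatorname{Tr}\mathcal E$ involves neither $n$ nor $p$, whereas $\operatorname{Tr}\mathcal V\ge pv_0$. The competitor $\delta$ may be nonlinear and may know $\lambda_0$.

**Example 1** Take equal groups, a common variance $\sigma^2$, and $\beta^T=\beta^C$ with $\|X\beta^C\|^2=pt$. Then $K=tH+\sigma^2I$. Because $\mathrm E\Delta=0$, the matrix $\bar A$ is block diagonal in the coordinates $\theta^T\pm\theta^C$. With $w=t/(t+\sigma^2)$ we get

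$$S^{1/2}\hat\beta^U_o=2(I-w\,\mathrm E\Delta^2)^{-1}Z'\Xi(y-wHy),\qquad \mathcal V=4\sigma^2(I-w\,\mathrm E\Delta^2)^{-1}.$$

Here the oracle applies a fraction $w$ of RJ's correction and then undoes the resulting bias.

## 3 The calibrated uplift regression estimator

The oracle cannot be used directly. Substituting an estimate of $\lambda_0$ would in general destroy unbiasedness, and $\bar A$ is an average over exponentially many assignments. The following three steps deal with both problems. Assume $n^T,n^C\ge2$.

**Step 1: tuning.** If $n>p\log^3n$, no tuning is needed. Set $r=0$, $R=\emptyset$ and $\hat\lambda=(nI,1,1)$.

Otherwise let $r=\min(\lfloor p^{3/4}\rfloor,n^T-1,n^C-1)$. Draw a *pilot* $R=R^T\cup R^C$ of $r$ random cases from each group. With $\pi_{ij}=P(i,j\in R\mid g)$, define

$$\hat t(\lambda)=\sum_{i,j\in R}\frac{K_{ij}(\lambda)y_iy_j}{\pi_{ij}},\qquad \|\lambda\|_*^2=\mathrm E_g\|K(\lambda)\|_F^2 .$$

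The second quantity is a known quadratic form, involving only assignment probabilities of pairs. Let $\hat\lambda$ minimize $\|\lambda\|_*^2-2\hat t(\lambda)$ over

$$\Lambda=\{\lambda:\ 0\preceq\Pi\preceq(\log^4n)I,\quad 1/\log n\le s^T,s^C\le\log n\},$$

breaking ties by least Euclidean norm.

**Step 2: removing the pilot.** Let $F$ be the complement of $R$. On $Z$ and $\Phi$, a subscript $F$ or $R$ means that all other rows are set to zero. Define $M_F$ and $A_F$ by (2), using $\Phi_F$ and $\hat\lambda$. Put $J=I_2\otimes Z_F'Z_F$.

**Step 3: calibration.** An ordering of $F$ determines an assignment, in which the first $n^T-r$ cases are treated. Form one ordering by listing the actually treated cases of $F$ in random order, followed by its controls in random order. Draw $n-1$ further orderings independently and uniformly. Let $\hat A$ be the average of $A_F$ over the assignments given by all cyclic shifts of these $n$ orderings.

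**Definition 3** The *calibrated uplift regression estimator* is

$$\hat\beta^U_{\rm cal}=S^{-1/2}N\hat\theta,\qquad \hat\theta=2\Phi_R'y+J\hat A^+M_F\,y.$$

Computing it takes a convex program in five variables and $O(n^2)$ matrix inversions.

**Theorem 3** *The calibrated estimator has the following properties.*

1. *It is exactly unbiased for every $X$ of rank $p$, all coefficients and all error distributions in the model.*
2. *Let the rows of $X$ be i.i.d. with mean zero and nonsingular covariance $\Sigma$. Let $n\to\infty$ with $p$, the proportions, the coefficients and the distributions fixed. Then $\hat\beta^U_{\rm cal}-\hat\beta^U_d=O_P(1/n)$ and*
$$\sqrt n(\hat\beta^U_{\rm cal}-\beta^U)\xrightarrow{d}\mathcal N(0,v_0\Sigma^{-1}).$$
3. *For every $L$ there is a sequence $\eta_n\to0$ with the following property. Suppose that $1\le p\le n$ and, for both groups,*
$$q^a\ge\frac1L,\quad(\sigma^a)^2\ge\frac1L,\quad \mathrm E(\varepsilon_i^4\mid g_i=a)\le L,\quad \|X\beta^a\|^2\le Ln,\quad \max_ih_{ii}\le\frac{Lp\log n}n.\tag{4}$$
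*Then*
$$\|\mathcal C(\hat\beta^U_{\rm cal})-\mathcal V\|_1\le\eta_np\qquad\text{and}\qquad \operatorname{Tr}\mathcal C(\hat\beta^U_{\rm cal})\le(1+\eta_n)\inf_\delta\operatorname{Tr}\mathcal C(\delta).$$
*The infimum is over all unbiased estimators, evaluated under normal errors with the same variances.*

Since $h_{ii}\le1$, the leverage condition is automatic when $p\ge n/(L\log n)$. In that range part 3 covers every full-rank design, including categorical predictors, cases of leverage one and $n=p$. When $n\le p\log^3n$, the proof gives $\eta_n=n^{-1/8}$ up to logarithmic factors.

## 4 Evaluation for normal predictors

Call $\delta$ *equivariant* if replacing $X$ by $XQ$, for invertible $Q$, replaces $\delta$ by $Q^{-1}\delta$. The three estimators of RJ and the calibrated estimator are all equivariant. For such estimators and normal predictors, the average over orientations can be dropped.

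Let $p/n\to\gamma\in(0,1)$. The spectral distribution of $B$ then tends to the law $\nu$ of Wachter (1980). It has atoms $(1-q^T/\gamma)_+$ at $0$ and $(1-q^C/\gamma)_+$ at $1$, and density

$$\frac{\sqrt{(b_+-b)(b-b_-)}}{2\pi\gamma\,b(1-b)}\quad\text{on }[b_-,b_+],\qquad b_\pm=\Big(\sqrt{q^T(1-\gamma)}\pm\sqrt{q^C\gamma}\Big)^2 .$$

**Theorem 4** *Let the rows be independent $\mathcal N(0,\Sigma)$ and let $p/n\to\gamma\in(0,1)$. Fix the proportions and the error distributions, which have finite fourth moments. Take any deterministic coefficients with $(\beta^a)'\Sigma\beta^b\to\gamma\Pi_{ab}$. With $\ell=(1,-1)'$, put*

$$\Psi(b)=\operatorname{diag}\Big(\frac b{(\sigma^T)^2},\frac{1-b}{(\sigma^C)^2}\Big),\quad f=\Psi(I+\Pi\Psi)^{-1},\quad \bar f=\int f\,d\nu,\quad v=\ell'(\bar f^{-1}-\Pi)\ell .$$

*Let $\mathcal R(\delta)=p^{-1}\mathrm E\|X(\delta-\beta^U)\|^2$, averaging also over $X$. Then:*

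1. *$\mathcal R(\hat\beta^U_{\rm cal})\to v<\infty$.*
2. *Under normal errors, $\liminf\mathcal R(\delta)\ge v$ for every sequence of unbiased equivariant estimators.*
3. *If $\gamma<q$, then $\liminf\mathcal R(\hat\beta^U_d)>v$.*

Consider Example 1 with $\sigma=1$ and $(\beta^C)'\Sigma\beta^C=\rho^2$. Then $v=4/(1-w\gamma)$ with $w=\rho^2/(\rho^2+\gamma)$. Uplift regression has limiting risk $4+4\rho^2$. For $\gamma<\frac12$, the inverse Wishart mean gives $4(1-\gamma)/(1-2\gamma)$ for the double model. Table 1 evaluates these formulas.

**Table 1** Limiting risks of the unbiased estimators for $\rho^2=4$

| $\gamma$ | Double | Uplift | Calibrated |
|---|---|---|---|
| 0.25 | 6 | 20 | **5.23** |
| 0.40 | 12 | 20 | **6.29** |
| 0.50 | $\infty$ | 20 | **7.20** |
| 0.80 | undefined | 20 | **12** |

## 5 Conclusions, limitations and future research

RJ sought an unbiased estimator that works in small samples and is efficient in large ones. The calibrated estimator is exactly unbiased whenever the pooled design has full rank, and its asymptotic efficiency extends from fixed $p$ to $p=n$.

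The optimality is among unbiased estimators. Biased ones, including $\hat\beta^U_c$, can have smaller squared error when the uplift is small. For general designs the criterion averages over orientations, and the lower bound is proved for normal errors. The pilot size and thresholds were chosen to simplify the proof, and we have not tested them numerically. Practical tuning and confidence intervals for growing $p$ are left for future work.

## Appendix: Proofs

**Proof (of Theorem 1)** We have $\mathrm E(y\mid g)=\frac12Z(\theta^T+\theta^C)+\frac12\Xi ZN\theta$ and $(I-H)Z=0$. Hence $\mathrm E(S^{1/2}\hat\beta^U_c\mid g)=(I-\Delta^2)N\theta$.

Next, $\Delta^2=\sum_{i,j}\Xi_{ii}\Xi_{jj}h_{ij}z_i'z_j$. The formula for its mean follows from $\mathrm E\,\Xi_{ii}\Xi_{jj}=-1/(n-1)$ for $i\ne j$ and $\sum_{i,j}h_{ij}z_i'z_j=I$. The trace bound follows from $\sum_ih_{ii}^2\ge p^2/n$.

For normal rows, $Z$ is a uniform orthonormal frame independent of $S$. The unconditional mean of $\Delta^2$ is therefore a multiple of $I$. The multiple is found by taking traces, since $h_{ii}\sim\mathrm{Beta}(\frac p2,\frac{n-p}2)$ has second moment $p(p+2)/(n(n+2))$. The estimator is integrable by Cauchy–Schwarz, because $\mathrm E\|S^{-1}\|<\infty$. ∎

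**Proof (of Theorem 2)** A linear estimator $S^{1/2}\delta=Cy$ is unbiased exactly when $\mathrm EC\Phi=N$. In that case $\mathcal C(\delta)=\mathrm E\,CKC'-N\Gamma N'$. The matrix $C_o=N\bar A^{-1}M$ meets the constraint and gives $\mathcal V$. For any other such $C$,

$$\mathrm E(C-C_o)KC_o'=\mathrm E(C-C_o)\Phi\,\bar A^{-1}N'=0,$$

so $\mathcal C(\delta)\succeq\mathcal V$.

Now let the errors be normal. There are finitely many assignments and each gives a normal location family, so expectations may be differentiated in $\theta$. The score is $\Phi'D^{-1}\varepsilon$, and the information is $\operatorname{diag}(q^a/(\sigma^a)^2)\otimes I$. The Cramér–Rao inequality gives $\mathcal C(\delta)\succeq v_0I$. Applied to the oracle it gives $\mathcal V\succeq v_0I$, a statement which involves only the error variances.

Put $u=S^{1/2}(\delta-\hat\beta^U_o)$, holding $\lambda_0$ fixed in the oracle. Then $\mathrm E(u\mid\theta)=0$ for every $\theta$, and differentiation yields $\mathrm E(u\varepsilon'D^{-1}\Phi\mid\theta)=0$. Draw $\theta$ as in Definition 1, and let $m=\mathrm E(\theta\mid g,y)$ and $m_0=\Gamma My$. Conditioning on the data gives

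$$\mathrm E\,u(y-\Phi m)'D^{-1}\Phi=0 .$$

Since $My=\Phi'D^{-1}(y-\Phi m_0)$, it follows that

$$\mathrm E\,u(C_oy-N\theta)'=\mathrm E\,u\xi',\qquad \xi=N\bar A^{-1}\Phi'D^{-1}\Phi(m-m_0).$$

Therefore $\mathcal C(\delta)=\mathcal V+\mathrm E(u+\xi)(u+\xi)'-\mathcal E$ with $\mathcal E=\mathrm E\xi\xi'$. By (3),

$$\operatorname{Tr}\mathcal E\le\frac{2(\tau+s_+)^2}{q^2s_-^2}\,\mathrm E\|m-m_0\|^2.\tag{5}$$

To bound the last factor, let $G$ be a $p\times2$ standard normal matrix. We may realize $\theta$ by stacking the columns of $\sqrt p\,G(G'G)^{-1/2}\Pi_0^{1/2}$. Let $\theta_G$ stack those of $G\Pi_0^{1/2}$. Then

$$\mathrm E\|\theta_G-\theta\|^2\le\tau\,\mathrm E\|(G'G)^{1/2}-\sqrt pI\|_F^2\le\frac\tau p\mathrm E\|G'G-pI\|_F^2=6\tau .$$

Let $\mathbb P$ be the actual law of $(G,g,y)$, and let $\mathbb Q$ be its law when $y$ is generated from $\theta_G$. Their Kullback–Leibler divergence is

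$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\mathrm E\|D^{-1/2}\Phi(\theta_G-\theta)\|^2\le3\tau/s_- .$$

Under $\mathbb Q$ and given $(g,y)$, the vector $\theta_G$ is normal with mean $m_0$ and covariance at most $\tau I$. A law at divergence $k$ from such a normal law has its mean within $\sqrt{2\tau k}$ of $m_0$. This is the Donsker–Varadhan inequality applied to linear functions. By the chain rule for divergence,

$$\mathrm E_{\mathbb P}\|\mathrm E_{\mathbb P}(\theta_G\mid g,y)-m_0\|^2\le6\tau^2/s_- .$$

Combining this with Jensen's inequality for $\theta_G-\theta$ gives $\mathrm E\|m-m_0\|^2\le12\tau(1+\tau/s_-)$. Substitution into (5) finishes the proof. ∎

The main theorem needs two lemmas. By *pilot data* we mean $R$ together with the assignments and responses in $R$. They determine $\hat\lambda=(\hat\Pi,\hat s^T,\hat s^C)$. Given the pilot data, the assignment on $F$ is a complete randomization, so the $n$ orderings of Step 3 are independent and uniform.

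**Lemma 1** *Let $q_F$ be the smaller group proportion in $F$, and let $\alpha=q_F/(\|\hat\Pi\|+\max_a\hat s^a)$. Then*

1. *$\hat A\succeq\alpha J$, $\ \hat A\hat A^+M_F=M_F$, and $\|J\hat A^+M_F\|\le1/(\alpha\min_a\hat s^a)$;*
2. *$\mathrm E(J\hat A^+A_F\mid\text{pilot data})=J$.*

**Proof** For each assignment,

$$\frac{\Phi_F'\Phi_F}{\|\hat\Pi\|+\max_a\hat s^a}\preceq A_F\preceq\frac{\Phi_F'\Phi_F}{\min_a\hat s^a},\qquad \Phi_F'\Phi_F\preceq J\preceq I .$$

The cyclic shifts of an ordering treat every case equally often, so the average of $\Phi_F'\Phi_F$ over them is at least $q_FJ$. Thus $\hat A\succeq\alpha J$, and $\hat A$ has the same range as $J$. This range contains that of $\Phi_F'$. Moreover, $\|J^{1/2}\hat A^+J^{1/2}\|\le1/\alpha$ and $\|(J^+)^{1/2}\Phi_F'\|\le1$. This proves part 1.

Permuting the orderings, or shifting one of them, preserves their joint law and leaves $\hat A$ unchanged. Hence $J\hat A^+A_F$ has the same conditional mean whichever listed assignment is used in $A_F$. Its average over the list is $J\hat A^+\hat A=J$. ∎

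From now on, $\lesssim$ denotes an inequality valid for large $n$ up to a factor $c(\log n)^c$, where $c$ depends only on $L$.

**Lemma 2** *Assume (4) and $n\le p\log^3n$, and draw $\theta$ as in Definition 1. Then $\mathrm E\|\hat\lambda-\lambda_0\|_*^2\lesssim n^{3/4}$.*

**Proof** For large $n$ we have $r=\lfloor p^{3/4}\rfloor$. Also $\lambda_0\in\Lambda$, because $\tau\le2L\log^3n$. The mean of $\hat t(\lambda)$ is $t(\lambda)=\mathrm E_g\operatorname{Tr}K(\lambda)K(\lambda_0)$, the inner product of $\lambda$ and $\lambda_0$ associated with the seminorm $\|\cdot\|_*$. The definition of $\hat\lambda$ therefore gives

$$\|\hat\lambda-\lambda_0\|_*^2\le2(\hat t-t)(\hat\lambda-\lambda_0).$$

The functional $\hat t-t$ is linear, $\Lambda$ has diameter $\lesssim1$, and $n^{3/2}/r\lesssim n^{3/4}$. So it suffices to prove $\operatorname{Var}\hat t(\lambda)\lesssim n^3/r^2$ for each of the five coordinate vectors $\lambda$.

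Write $\hat t(\lambda)=y'Qy$, where $Q$ depends on $(g,R)$. For a uniform orthonormal pair $e_1,e_2\in\mathbb R^p$ and any matrix $Y$,

$$\operatorname{Var}(e_1'Ye_1)\le\frac{2\|Y\|_F^2}{p(p+2)},\qquad \mathrm E(e_1'Ye_2)^2\le\frac{\|Y\|_F^2}{p(p-1)}.$$

Each $\theta^a$ is a combination of $\sqrt p\,e_1$ and $\sqrt p\,e_2$ with coefficients $\lesssim1$. Expanding $y=\Phi\theta+\varepsilon$ and using the independence and fourth moments of the errors, we get $\operatorname{Var}(y'Qy\mid g,R)\lesssim\|Q\|_F^2$. Since $\|K(\lambda)\|\le1$,

$$\mathrm E\|Q\|_F^2=\mathrm E\sum_{i,j}K_{ij}(\lambda)^2/\pi_{ij}\lesssim n^3/r^2 .$$

It remains to bound the variance of the conditional mean $\sum_{i,j\in R}K_{ij}(\lambda)K_{ij}(\lambda_0)/\pi_{ij}$. This mean is a combination, with coefficients $\lesssim1$, of the sums

$$\frac nr\sum_{i\in R^a}h_{ii}^k\quad(k=0,1,2),\qquad \frac{n^2}{r^2}\sum_{i\in R^a,\ j\in R^b,\ i\ne j}h_{ij}^2 .$$

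The sets $R^T,R^C$ are uniformly random disjoint sets of size $r$. Sums of the first kind thus have variance at most $n^2/r$. For the second kind, expand the variance over two index pairs and use $\sum_jh_{ij}^2\le1$:

- Pairs sharing both indices contribute $O(n^3/r^2)$.
- Pairs sharing one index contribute $O(n^2/r)$.
- For disjoint pairs, the joint inclusion probability is at most $1+O(1/r)$ times the product of the separate probabilities. They contribute at most $O(n^2/r)$.

All three contributions are $O(n^3/r^2)$. ∎

**Proof (of Theorem 3)** *Part 1.* The columns of $M_F$ indexed by $R$ vanish. So $M_Fy=A_F\theta+M_F\varepsilon$, and the last term involves only errors outside the pilot. These have mean zero given the pilot data and the orderings. By Lemma 1, $J\hat A^+M_Fy$ is integrable and has mean $J\theta$.

Given $R$, each pilot case is treated with probability $\frac12$. Hence $2\Phi_R'y$ has conditional mean $(I_2\otimes Z_R'Z_R)\theta=(I-J)\theta$. Adding the two conditional means gives $\mathrm E(\hat\theta\mid R)=\theta$.

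*Part 2.* For large $n$ there is no pilot and $\hat\lambda=(nI,1,1)$. Put $\Omega=(I+n\Phi'\Phi)^{-1}\preceq I$, and let $\hat\Omega$ be its average over the listed assignments. Then $n\hat A=I-\hat\Omega$, and Lemma 1 gives $I-\hat\Omega\succeq(q/2)I$. If $\Phi'\Phi$ is invertible and $\tilde\theta=(\Phi'\Phi)^{-1}\Phi'y$, then

$$\hat\theta-\tilde\theta=(I-\hat\Omega)^{-1}(\hat\Omega-\Omega)\tilde\theta,\qquad S^{-1/2}N\tilde\theta=\hat\beta^U_d.\tag{6}$$

Call an assignment bad if the Gram matrix of the $x_i$ in either group has an eigenvalue below $cn$. For small $c>0$ this has probability $O(1/n)$. To see this, discard rows whose norm exceeds a large constant and apply Chebyshev's inequality to the entries of the remaining Gram matrix.

Each listed assignment is a complete randomization independent of $X$. By Markov's inequality, the fraction of bad ones is $O_P(1/n)$. The others satisfy $\|\Omega\|\le\|S\|/(cn^2)=O_P(1/n)$. Since $\|\tilde\theta\|=O_P(\sqrt n)$ and $\|S^{-1/2}\|=O_P(n^{-1/2})$, Eq. (6) gives $\hat\beta^U_{\rm cal}-\hat\beta^U_d=O_P(1/n)$. The double model has the stated normal limit by RJ's Theorem 2.

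*Part 3, when $n>p\log^3n$.* Now $h=\max_ih_{ii}\le L/\log^2n$. We use the matrix Chernoff bound for sampling without replacement (Tropp 2011, Theorem 2.2). Applied to the matrices $z_i'z_i$, which have norm at most $h$ and sum to $I$, it states that for $0<\zeta<1$

$$P\Big(\lambda_{\min}\Big(\sum_{i:\,g_i=a}z_i'z_i\Big)\le(1-\zeta)q^a\Big)\le p\exp\Big(-\frac{\zeta^2q^a}{2h}\Big).$$

Take $\zeta=(\log n)^{-1/4}$. Outside an event of probability smaller than any power of $1/n$, all $n^2$ listed assignments satisfy $\Phi'\Phi\succeq(1-\zeta)\operatorname{diag}(q^T,q^C)\otimes I$. The exceptional event contributes $o(1)$ to the risk, since $\|\hat\theta\|\le(n+1)\|y\|/q$ by Lemma 1 and $\mathrm E(\|y\|^2\mid g)=O(n)$.

On the remaining event, (6) shows that $\hat\theta-\tilde\theta$ has mean square $O(1/n)$, and $N(\tilde\theta-\theta)$ has mean square at most $pv_0/(1-\zeta)$. Hence $\operatorname{Tr}\mathcal C(\hat\beta^U_{\rm cal})\le(1+o(1))pv_0$. The estimator is linear in this case, so Theorem 2 gives $\mathcal C(\hat\beta^U_{\rm cal})\succeq\mathcal V\succeq v_0I$. It also gives $\inf_\delta\operatorname{Tr}\mathcal C(\delta)\ge pv_0$. Both claims follow.

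*Part 3, when $n\le p\log^3n$.* Write $\hat\theta=\hat Cy$, and let $C^*=\bar A^{-1}M$, with $M$ and $\bar A$ evaluated at $\lambda_0$. By (3) and Lemma 1, $\|\hat C\|\lesssim1$ and $\|C^*\|\lesssim1$. The same bound holds for $K$, $K^{-1}$, $M$ and $A$ throughout $\Lambda$. We will show that

$$\mathrm E\|(\hat C-C^*)y\|^2\lesssim n^{3/4}.\tag{7}$$

We first remove the dependence between $\hat C$ and $y$. Let $P_R$ project onto the span of the pilot rows of $Z$, which has dimension at most $2r\le p/2$. Split $y=y_1+y_2$, where $y_1$ is $\Phi(I_2\otimes P_R)\theta$ plus the pilot errors. Then $\mathrm E\|y_1\|^2\lesssim r$.

Condition on $g$, $R$, the orderings, the pilot errors and $P_R\theta^T,P_R\theta^C$. This fixes $\hat C$. Each $(I-P_R)\theta^a$ is still rotationally invariant in a space of dimension at least $p/2$, and has squared norm at most $p\tau$. The conditional mean of $y_2y_2'$ therefore has norm $\lesssim1$. Consequently

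$$\mathrm E\|(\hat C-C^*)y\|^2\lesssim r+\mathrm E\|\hat C-C^*\|_F^2.\tag{8}$$

Put $Y=\hat A^+M_F$. Since $\hat AY=M_F$,

$$\bar A(JY-C^*)=(\bar A-\hat A)JY+\hat A(J-I)Y+(M_F-M).$$

The middle term has rank at most $4r$. It equals $\hat AJY-M_F$, so its norm is $\lesssim1$. Using also (3) and $\|\Phi_R\|_F^2\le2r$, we obtain

$$\|\hat C-C^*\|_F^2\lesssim r+\|\hat A-\bar A\|_F^2+\|M_F-M\|_F^2.\tag{9}$$

Now condition on the pilot data only. We can couple $g$ with a complete randomization $g^\circ$ of all $n$ cases, independent of the pilot data, so that the two agree outside $R$ and at most $r$ other cases. Indeed, draw $g^\circ$ first. Then switch the required number of randomly chosen cases in $F$ so that $n^T-r$ of them are treated. By symmetry, the resulting assignment on $F$ is uniform.

Reassigning $k$ cases, or setting their rows of $\Phi$ to zero, changes only $k$ rows and columns of $K$. It therefore changes $M$ and $A$ by matrices of rank $O(k)$ and norm $\lesssim1$. At the fixed assignment $g^\circ$ we have

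$$K(\hat\lambda)^{-1}-K(\lambda_0)^{-1}=K(\hat\lambda)^{-1}K(\lambda_0-\hat\lambda)K(\lambda_0)^{-1}.$$

Together these facts give, conditionally on the pilot data,

$$\mathrm E\|M_F-M\|_F^2+\mathrm E\|A_F-A(g^\circ,\lambda_0)\|_F^2\lesssim r+\|\hat\lambda-\lambda_0\|_*^2 .$$

By Jensen's inequality the same bound holds for $\|\mathrm EA_F-\bar A\|_F^2$. Furthermore, $\hat A$ is an average of $n$ conditionally independent matrices, each with mean $\mathrm EA_F$ and norm $\lesssim1$. Thus $\mathrm E\|\hat A-\mathrm EA_F\|_F^2\lesssim p/n\le1$. Inserting these bounds into (9) and (8), and applying Lemma 2, proves (7).

By (3), $\operatorname{Tr}\mathcal V\lesssim p$. The Cauchy–Schwarz inequality and (7) now give

$$\|\mathcal C(\hat\beta^U_{\rm cal})-\mathcal V\|_1\lesssim\sqrt{p\,n^{3/4}}+n^{3/4}\lesssim p\,n^{-1/8}.$$

In Theorem 2 we have $\operatorname{Tr}\mathcal E\lesssim1$ and $\operatorname{Tr}\mathcal V\ge pv_0$, which yields the second claim. ∎

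**Proof (of Theorem 4)** For an equivariant estimator, $S^{1/2}\delta(X,g,y)=\delta(Z,g,y)$. Its risk at design $ZO$ and coefficients $\theta^a$ equals its risk at design $Z$ and coefficients $O\theta^a$. The frame $Z$ is uniform and independent of $S$. Hence, given $S$, the normalized risk is $p^{-1}\mathrm E_Z\operatorname{Tr}\mathcal C(\delta)$.

The matrix $\Pi_0$ tends to $\Pi$ in probability. For large $L$, condition (4) fails with exponentially small probability, because $\|X\beta^a\|^2$ is a bounded multiple of a $\chi^2_n$ variable. By Lemma 1 that event contributes $o(1)$ to the risk of the calibrated estimator. In view of Theorems 2 and 3 and inequality (3), parts 1 and 2 follow once we show

$$p^{-1}\mathrm E\|\bar A-\bar f\otimes I\|_F^2\to0.\tag{10}$$

Since $A$ is bounded and Lipschitz in $\Pi_0$, we may take $\Pi_0=\Pi$ here.

The identity $A=\Phi'D^{-1}\Phi\,(I+\Gamma\Phi'D^{-1}\Phi)^{-1}$ shows that the four blocks of $A$ are the entries of $f$ evaluated at $B$. These entries are continuous on $[0,1]$. Let $W_1,W_2$ be independent assignments and put $B_i=Z'W_iZ$. Expanding the square and approximating $f$ by polynomials reduces (10) to

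$$p^{-1}\mathrm E\operatorname{Tr}B_1^jB_2^k\to\int b^jd\nu\int b^kd\nu\qquad(j,k\ge0).\tag{11}$$

We use two published facts. First, the uniformly rotated projection $H$ is asymptotically free from $(W_1,W_2)$ (Collins and Śniady 2006). Second, compression by a free projection of normalized trace $\gamma$ multiplies each joint free cumulant of order $k$ by $\gamma^{k-1}$ (Nica and Speicher 2006, Lecture 14).

By the moment–cumulant formula and induction, the moments of all words $w_1^jw_2^k$ factorize if and only if all mixed free cumulants with arguments $(w_1,\dots,w_1,w_2,\dots,w_2)$ vanish. The limiting moments $n^{-1}\operatorname{Tr}W_1^jW_2^k$ factorize because the assignments are independent. Compression preserves the vanishing of these cumulants, which proves (11).

For part 3, the double model has risk $p^{-1}\mathrm E\operatorname{Tr}[(\sigma^T)^2B^{-1}+(\sigma^C)^2(I-B)^{-1}]$. Its lower limit is at least $\int\ell'\Psi^{-1}\ell\,d\nu$. For $\gamma<q$, the law $\nu$ has a density on a compact subinterval of $(0,1)$, where $f^{-1}=\Pi+\Psi^{-1}$. Hence

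$$\int\ell'\Psi^{-1}\ell\,d\nu-v=\int\ell'(f^{-1}-\bar f^{-1})\,f\,(f^{-1}-\bar f^{-1})\ell\,d\nu .$$

This is positive because $f(b)^{-1}\ell$ is not constant in $b$. ∎

## References

Aronow PM, Middleton JA (2013) A class of unbiased estimators of the average treatment effect in randomized experiments. J Causal Inference 1:135–154

Chang H, Middleton JA, Aronow PM (2021) Exact bias correction for linear adjustment of randomized controlled trials. arXiv:2110.08425

Collins B, Śniady P (2006) Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Commun Math Phys 264:773–795

Dicker LH (2014) Variance estimation in high-dimensional linear models. Biometrika 101:269–284

Dicker LH (2016) Ridge regression and asymptotic minimax estimation over spheres of growing dimension. Bernoulli 22:1–37

Gao F, Wang T (2020) Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. arXiv:2011.13624

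Godambe VP, Joshi VM (1965) Admissibility and Bayes estimation in sampling finite populations I. Ann Math Stat 36:1707–1722

Kennedy EH (2023) Towards optimal doubly robust estimation of heterogeneous causal effects. Electron J Stat 17:3008–3049

Lu X, Yang F, Wang Y (2023) Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073

Ma J, Ping L (2017) Orthogonal AMP. IEEE Access 5:2020–2033

Nica A, Speicher R (2006) Lectures on the combinatorics of free probability. Cambridge University Press, Cambridge

Nie X, Wager S (2021) Quasi-oracle estimation of heterogeneous treatment effects. Biometrika 108:299–319

Rudaś K, Jaroszewicz S (2018) Linear regression for uplift modeling. Data Min Knowl Discov 32:1275–1305

Rudaś K, Jaroszewicz S (2019) Shrinkage estimators for uplift regression. In: ECML PKDD

Rudaś K, Jaroszewicz S (2023) Regularization for uplift regression. In: ECML PKDD

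Shaffer JP (1991) The Gauss–Markov theorem and random regressors. Am Stat 45:269–273

Spiess J (2017) Unbiased shrinkage estimation. arXiv:1708.06436

Spiess J (2018) Optimal estimation when researcher and social preferences are misaligned. Working paper

Tian L, Alizadeh AA, Gentles AJ, Tibshirani R (2014) A simple method for estimating interactions between a treatment and a large number of covariates. J Am Stat Assoc 109:1517–1532

Tropp JA (2011) Improved analysis of the subsampled randomized Hadamard transform. Adv Adapt Data Anal 3:115–126

Wachter KW (1980) The limiting empirical measure of multiple discriminant ratios. Ann Stat 8:937–957

Wu E, Gagnon-Bartsch JA (2018) The LOOP estimator: adjusting for covariates in randomized experiments. Eval Rev 42:458–488

Yuval O, Rosset S (2023) Mixed semi-supervised generalized-linear-regression with applications to deep-learning and interpolators. arXiv:2302.09526
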